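# Stationary iterations for symmetric positive semidefinite least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cgSLS algorithm solves inconsistent systems with a symmetric positive semidefinite matrix $A$ at the asymptotic rate of the conjugate gradient (CG) method. For consistent systems, this rate is also attained by a recurrence with constant coefficients. It is shown that cgSLS has no such counterpart. We consider linear stationary methods with $m$ products by $A$ per step whose coefficients depend only on an interval $[1,\kappa]$ containing the non-zero eigenvalues, and we study their worst-case asymptotic rate in exact arithmetic. No method with $m=1$ converges for all such problems. For $m=2$, the best rate per product is exactly one half of the CG rate, and the fraction remains $1/2+O(m^2/\kappa)$ for $2\le m\le\sqrt\kappa$. The CG rate is not attained for any $m$, and the optimal convergence factor is found asymptotically as $m/\sqrt\kappa\to\infty$. Four working vectors suffice for the half rate. For fixed $m$, three do not improve on the order in $\kappa$ obtained from the normal equations.

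**Keywords:** semidefinite least-squares; stationary iterations; optimal rate of convergence

**AMS subject classifications:** 65F10, 65F20, 30C80

## 1. Introduction

This paper concerns the computation of the shortest solution $\hat x=A^\dagger b$ of

$$\min_x\|Ax-b\|,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite (SPS) and $b$ need not belong to $\mathrm{Im}A$. The matrix is available through products with vectors. Bounds on its non-zero eigenvalues are known, so that after scaling

$$\sigma(A)\subseteq\{0\}\cup[1,\kappa],\qquad\kappa>1.\tag{2}$$

We write $Q$ for the orthogonal projector onto $\mathrm{Im}A$ and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\ell=\ln\frac1\rho.$$

Such problems come, for instance, from Neumann problems with incompatible data and from particle dynamics [6].

If $b\in\mathrm{Im}A$, the classical CG bound decreases by the factor $\rho$ per product. The same factor is attained by the second-order Richardson, or heavy ball, method [8, 9, 13]. That method has constant coefficients, so it needs neither inner products nor a step counter.

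For inconsistent systems, variants of CG and of the Chebyshev method were given by Calvetti, Reichel, and Zhang [2] and by Hanke and Hochbruck [10]. The cgSLS algorithm of Dostál and Pospíšil [6] approximates both $\hat x$ and $Qb$ from one conjugate basis. It uses one product per step and retains the factor $\rho$. We ask whether this sharing of work survives when the coefficients are constant. *What is the stationary counterpart of cgSLS, and how fast is it?*

The usual stationary iterations drift along the kernel when the system is inconsistent (see Dax [4]). The drift can be removed by weights that depend on the step number [7, 14]. It can also be removed by passing to $A^2x=Ab$, which replaces $\sqrt\kappa$ by $\kappa$. We know of no earlier result on the best stationary method for (1).

The closest lower bounds concern non-singular problems. Niethammer and Varga [11] studied stationary multistep methods by conformal mapping. Ugrinovskii, Petersen, and Shames [16] derived the optimality of the heavy ball method from Tannenbaum's theory of the gain margin [15], and a related argument limits the rate at which a moving minimizer can be tracked [17]. Arjevani, Shalev-Shwartz, and Shamir [1] bounded the rate in terms of the length of the recurrence. Bounds that hold for all algorithms, such as those of Dereziński, Epperly, and Meyer [5], cannot decide our question, because cgSLS itself attains $\rho$.

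Here we show that a linear stationary method which converges for all problems (1), (2) needs at least two products per step. With two products, the optimal factor per step is exactly $\rho$, so inconsistency doubles the work. Longer steps, which include periodic coefficients, remove only a negligible part of this loss as long as they contain $o(\sqrt\kappa)$ products, and they never remove all of it. We also show that, with a fixed number of products per step, four working vectors are necessary and sufficient for a rate of order $1/\sqrt\kappa$.

## 2. Stationary methods and their polynomials

A *stationary method of type $(m,N)$* carries $N$ working vectors $s_1,\dots,s_N\in\mathbb R^n$ from step to step. One step reads

$$
\begin{aligned}
v_i&=A\Big(\sum_jC_{ij}s_j^k+\sum_{j<i}L_{ij}v_j\Big),&&i=1,\dots,m,\\
s_i^{k+1}&=\sum_jE_{ij}s_j^k+\sum_jB_{ij}v_j+c_i(A)b,&&i=1,\dots,N.
\end{aligned}\tag{3}
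$$

The starting vectors are $s_i^0=\pi_i(A)b$, and the output is $x^k=o_0(A)b+\sum_io_i(A)s_i^k$. The real matrices $B,C,E,L$ and the real polynomials $c_i,\pi_i,o_i$ may depend on $\kappa$, but not on $k$, $A$, or $b$. The products hidden in these polynomials are not counted.

Any fixed sequence of linear combinations and at most $m$ products can be put in this form. In particular, a method with one product per iteration and coefficients of period $m$ is covered by regarding a whole period as one step.

We call the method *convergent* if $x^k$ tends to some solution of (1), not necessarily the shortest one, for every SPS matrix satisfying (2) and every $b$. Its *convergence factor* is

$$r=\sup_{A,b}\ \limsup_{k\to\infty}\|Qx^k-\hat x\|^{1/k}.$$

Let $r_{m,N}$ be the infimum of $r$ over the convergent methods of type $(m,N)$, and let $r_m=\inf_Nr_{m,N}$. The *efficiency*

$$\eta_m=\frac{\ln r_m}{m\ln\rho}$$

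compares the best rate per product with that of CG. All methods constructed below keep their iterates in $\mathrm{Im}A$, so they converge to $\hat x$ itself.

The following lemma translates our question into one about polynomials in two variables.

**Lemma 2.1:** *For each convergent method of type $(m,N)$ with factor $r$, there is a real polynomial $\chi(z,\lambda)$, of degree at most $N$ in $z$ and at most $m$ in $\lambda$, such that*

(a) $\chi(0,\lambda)=1$;

(b) *$\chi(1,\lambda)$ is a non-zero polynomial divisible by $\lambda^2$;*

(c) *$\chi(z,\lambda)\ne0$ whenever $z\in\mathbb C$, $r|z|<1$, and $\lambda\in[1,\kappa]$.*

*Conversely, if such a polynomial exists for some $r<1$, then there is a method of type $(m,N)$ whose iterates lie in $\mathrm{Im}A$ and converge to $\hat x$ with factor at most $r$.*

**Proof:** Apply the method to the scalar problem $A=\lambda$, $b=1$, and denote its output by $x_k(\lambda)$. Take $L$ strictly lower triangular and put $S=E+\lambda B(I-\lambda L)^{-1}C$. Then (3) reads $s^{k+1}=Ss^k+c$, and

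$$G(z,\lambda):=(1-z)\sum_{k\ge0}x_k(\lambda)z^k=o_0+o^{\mathrm T}(I-zS)^{-1}\big((1-z)\pi+zc\big).$$

Write $G=\nu/\chi$ with coprime real polynomials $\nu$ and $\chi$. Then $\chi$ divides

$$\det(I-zS)=\det\begin{pmatrix}I-zE&-zB\\-\lambda C&I-\lambda L\end{pmatrix},$$

where we used $\det(I-\lambda L)=1$. The variable $z$ occurs only in the first $N$ rows and $\lambda$ only in the last $m$ rows. This gives the bounds on the degrees. The determinant equals one at $z=0$, so we can normalize $\chi$ to satisfy (a).

For $\lambda\in\{0\}\cup[1,\kappa]$, Abel's theorem yields

$$\nu(1,\lambda)=\chi(1,\lambda)\lim_{k\to\infty}x_k(\lambda).\tag{4}$$

The limit is $1/\lambda$ on $[1,\kappa]$, so $\chi(1,\lambda)=\lambda\nu(1,\lambda)$ identically. In particular $\chi(1,0)=0$, and (4) with $\lambda=0$ gives $\nu(1,0)=0$. Hence $\lambda^2$ divides $\chi(1,\lambda)$. If $\chi(1,\cdot)$ vanished identically, $z-1$ would divide both $\chi$ and $\nu$. This proves (b).

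For $\lambda\in[1,\kappa]$, the function

$$G(z,\lambda)=\frac1\lambda+(1-z)\sum_{k\ge0}\Big(x_k(\lambda)-\frac1\lambda\Big)z^k$$

is holomorphic for $r|z|<1$. Every zero of $\chi$ in this region is therefore a zero of $\nu$. Coprime polynomials in two variables have finitely many common zeros, so (c) holds for all but finitely many $\lambda$. Hurwitz's theorem and (a) extend it to the remaining ones.

For the converse, write $\chi=1-\sum_{j=1}^N\gamma_j(\lambda)z^j$ and $h(\lambda)=\chi(1,\lambda)/\lambda$. Starting from zero vectors, define

$$x^k=\sum_{j=1}^N\gamma_j(A)x^{k-j}+h(A)b.$$

After collecting the powers of $A$, Horner's scheme evaluates the sum with $m$ products. The iterates lie in $\mathrm{Im}A$ because $h(0)=0$. For the same reason $\chi(1,A)\hat x=h(A)b$, so the errors $x^k-\hat x$ satisfy the homogeneous recurrence. By (c), its characteristic roots have modulus at most $r$ for every non-zero eigenvalue of $A$. ■

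For consistent problems, a simple zero would suffice in (b). All the lower bounds below are consequences of the second zero.

We shall pass from $[1,\kappa]$ to the unit circle by the Joukowski map

$$J(w)=\frac{\kappa+1}2-\frac{\kappa-1}4\Big(w+\frac1w\Big).$$

It maps the unit circle onto $[1,\kappa]$ and has simple zeros at $\rho$ and $1/\rho$.

**Lemma 2.2:** *Let $F(z,u)$ be a real polynomial of degree at most $d$ in $z$ and at most $m$ in $u$. Assume that $F(0,u)=1$ and that $F(z,u)\neq0$ for $|z|<1$, $|u|=1$. If $0<r<1$ and $F(r,\cdot)$ has a multiple zero at $1/\rho$, then $r_{m,2d}\le r$.*

**Proof:** The Laurent polynomial $F(rz,u)F(rz,1/u)$ is invariant under $u\mapsto1/u$. Hence it equals $\chi(z,J(u))$ for a real polynomial $\chi$ of degree at most $2d$ in $z$ and at most $m$ in $\lambda$. Properties (a) and (c) are immediate. The multiple zero at $u=1/\rho$ gives a multiple zero of $\chi(1,\cdot)$ at $\lambda=0$, and $\chi(1,\cdot)$ is non-zero by (c). Now apply Lemma 2.1. ■

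## 3. stSLS algorithm

The stopping test of cgSLS monitors two residuals, $Ay-Ab$ and $Ax-y$. The algorithm in Table 1 lets each of them drive a second-order Richardson iteration. Feeding a running approximation of $Qb$ into a second solver is a known device, used for example in the extended Kaczmarz method [18]. Our claim about stSLS is its optimality, which is proved in Section 4.

**Table 1.** Stationary iteration for the SPS least-squares problem (stSLS).

| | Given an SPS matrix $A$ satisfying (2) and a vector $b$. |
|---|---|
| Step 0. | {*Initialization.*} $\alpha=4/(\sqrt\kappa+1)^2$, $\beta=\rho^2$, $x^{-1}=x^0=y^{-1}=y^0=0$ |
| | **for** $k=0,1,2,\dots$ |
| Step 1. | {*Approximation of $Qb$.*} $y^{k+1}=y^k-\alpha(Ay^k-Ab)+\beta(y^k-y^{k-1})$ |
| Step 2. | {*Approximation of $\hat x$.*} $x^{k+1}=x^k-\alpha(Ax^k-y^k)+\beta(x^k-x^{k-1})$ |
| | **end for** |

**Proposition 3.1:** *The stSLS algorithm is of type $(2,4)$. Its iterates lie in $\mathrm{Im}A$, and $x^k\to\hat x$, $y^k\to Qb$ with factor at most $\rho$.*

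**Proof:** The type and the inclusion in $\mathrm{Im}A$ can be read from Table 1. The pair $(\hat x,Qb)$ is a fixed point. For an eigenvalue $\lambda=J(e^{i\theta})\in[1,\kappa]$, we have $1+\beta-\alpha\lambda=2\rho\cos\theta$. The corresponding error recurrence is block triangular, and both diagonal blocks have the characteristic polynomial $\zeta^2-2\rho\zeta\cos\theta+\rho^2$. Its roots have modulus $\rho$. ■

The next proposition provides methods with any number $m\ge2$ of products per step.

**Proposition 3.2:** *For every $m\ge2$,*

$$r_{m,4}\le\rho^{m/2}\tag{5}$$

*and*

$$r_m\le\rho^m+\frac{m(1-\rho^2)\rho^{m-1}}{1-\rho^m}.\tag{6}$$

**Proof:** For even $m$, (5) follows by merging $m/2$ steps of stSLS.

Let $m\ge3$ be odd. For $0\le\gamma\le1/2$, put $\varphi_\gamma(c)=c(1+\gamma-\gamma c^2)$. This is a convex combination of $c$ and $c(3-c^2)/2$, so it maps $[-1,1]$ into itself. Since $\varphi_\gamma$ is odd and at most cubic,

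$$F(z,u)=1-2zu^{m/2}\varphi_\gamma\Big(\frac{u^{1/2}+u^{-1/2}}2\Big)+z^2u^m$$

is a real polynomial of degree at most $m$ in $u$. For $|u|=1$, the value of $\varphi_\gamma$ lies in $[-1,1]$, so both zeros in $z$ are unimodular.

Substituting $r=\rho^{m/2}e^{-\delta}$ and $u=e^\tau$, we get

$$F(r,e^\tau)=2re^{m\tau/2}\Big[\cosh\Big(\delta-\frac m2(\tau-\ell)\Big)-\varphi_\gamma\Big(\cosh\frac\tau2\Big)\Big].$$

With $c=\cosh(\ell/2)>1$, this has a multiple zero at $\tau=\ell$ if

$$\cosh\delta=\varphi_\gamma(c),\qquad m\sinh\delta=\big(\gamma(3c^2-1)-1\big)\sinh(\ell/2).\tag{7}$$

Let the second equation define $\delta(\gamma)$, and consider

$$\gamma_1=\frac1{3c^2-1}<\gamma_2=\frac1{c^2+c}<\frac12.$$

Then $\delta(\gamma_1)=0$, $\delta(\gamma)>0$ for $\gamma>\gamma_1$, and $\varphi_{\gamma_1}(c)>\varphi_{\gamma_2}(c)=1$. Thus $\varphi_\gamma(c)-\cosh\delta(\gamma)$ changes sign on $(\gamma_1,\gamma_2)$, and (7) has a solution with $\delta>0$. Lemma 2.2 gives (5).

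To prove (6), let $R(w)=(w-\rho)\sum_{j=0}^{m-1}(\rho w)^j$. On the unit circle, $|R(w)|=|1-(\rho w)^m|\le1+\rho^m$. Put

$$a=\frac{\rho R'(\rho)}m=\frac{\rho(1-\rho^{2m})}{m(1-\rho^2)},\qquad g(u)=\frac{u^m\big(R(1/u)+a\big)}{1+\rho^m+a}.$$

The polynomial $g$ has degree at most $m$, it is bounded by one on the unit circle, and $g'(1/\rho)=0$. Moreover, $r=1/g(1/\rho)$ equals the right-hand side of (6). If $r<1$, apply Lemma 2.2 to $F=1-zg(u)$. Otherwise (6) follows from (5). ■

## 4. Optimal rates of convergence

We first show that the two products of stSLS cannot be merged, and that steps of moderate length cannot do much better.

**Theorem 4.1:** *No stationary method with one product per step is convergent. For $m\ge2$,*

$$\frac{2\sqrt\kappa-m}{2\sqrt\kappa+m}\le r_m\le\rho^{m/2}.\tag{8}$$

*In particular, $r_2=\rho$, and stSLS is optimal among the stationary methods with two products per step. If $2\le m<2\sqrt\kappa$, then*

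$$\frac12\le\eta_m\le\frac{\sqrt\kappa}m\operatorname{artanh}\frac m{2\sqrt\kappa},\tag{9}$$

*so that $\eta_m=1/2+O(m^2/\kappa)$ for $2\le m\le\sqrt\kappa$.*

**Proof:** A polynomial of degree at most one in $\lambda$ cannot satisfy (b). This proves the first statement. The upper bound in (8) is (5).

Let $r_m<r<1$, and let $\chi$ satisfy (a)–(c) with this $r$. For $|z|<1/r$, the polynomial

$$P_z(w)=w^m\chi(z,J(w))$$

has no zero on the unit circle, and $P_0(w)=w^m$. By the argument principle and continuity in $z$, it has exactly $m$ zeros $w_1(z),\dots,w_m(z)$ in the open unit disc, counted with multiplicity. They all vanish at $z=0$. By (b), two of them equal $\rho$ at $z=1$.

The individual zeros need not be holomorphic in $z$. However, for $|u|<1$, the mean

$$H(z,u)=\frac1m\sum_{j=1}^m\frac{1+uw_j(z)}{1-uw_j(z)}=\frac1{2\pi im}\oint_{|w|=1}\frac{1+uw}{1-uw}\,\frac{P_z'(w)}{P_z(w)}\,dw$$

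is holomorphic in $z$. It has positive real part, and $H(0,u)=1$. The Schwarz lemma, applied to $(H-1)/(H+1)$ on the disc $|z|<1/r$, gives $|H(1,u)-1|\le r|H(1,u)+1|$. By continuity in $u$, it follows that

$$|H(1,u)-1|\le\frac{2r}{1-r},\qquad|u|\le1.\tag{10}$$

Take $u=1$. The two zeros at $\rho$ each contribute $(1+\rho)/(1-\rho)=\sqrt\kappa$ to the sum, and the other terms have positive real parts. Hence

$$\frac{2\sqrt\kappa}m\le\operatorname{Re}H(1,1)\le\frac{1+r}{1-r}.\tag{11}$$

Letting $r\downarrow r_m$ proves (8). To get (9), take logarithms and use $\ell\ge2/\sqrt\kappa$. ■

Up to normalization, $(H-1)/(H+1)$ is the rational function used by Costara [3] in the spectral Nevanlinna–Pick problem. See also [12].

The lower bound in (8) is void for $m\ge2\sqrt\kappa$. To treat long steps, we use (10) on the whole unit circle.

**Theorem 4.2:** *For every $m\ge2$ and $\kappa>1$, we have $r_m>\rho^m$. Moreover, uniformly in $\kappa>1$,*

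$$r_m=(1+o(1))\,m(1-\rho^2)\rho^{m-1}\qquad\text{as }m/\sqrt\kappa\to\infty.\tag{12}$$

**Proof:** Keep the notation of the previous proof, and put

$$M=\frac m{1-r},\qquad q(u)=\prod_{j=1}^m\big(1-uw_j(1)\big).$$

The polynomial $q$ is real and has no zero in the closed unit disc. It is positive on $[0,1]$ and has a multiple zero at $1/\rho$. Since $H(1,u)=1-2uq'(u)/(mq(u))$, inequality (10) and the maximum principle give

$$|q'(u)|\le rM|q(u)|,\qquad|u|\le1.$$

Integrating $q'/q$, we obtain

$$q(w)\le q(1)e^{rM(1-w)}\le q(1)w^{-rM},\qquad0<w\le1.\tag{13}$$

The polynomial $D(w)=w^{m-1}q'(1/w)$ vanishes at $\rho$ and satisfies $|D|=|q'|$ on the unit circle. The Schwarz–Pick lemma for $D/(rMq)$ therefore yields

$$|D(w)|\le rMq(w)\frac{w-\rho}{1-\rho w},\qquad\rho\le w\le1.\tag{14}$$

Because $q(1/\rho)=0$,

$$q(1)=-\int_1^{1/\rho}q'(u)\,du=-\int_\rho^1D(w)w^{-m-1}\,dw.$$

Insert (13) and (14), note that $m+rM=M$, and substitute $w=\rho e^\tau$. This gives

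$$1\le rM\rho^{-M}\int_0^\ell e^{-M\tau}\psi(\tau)\,d\tau,\qquad\psi(\tau)=\frac{\rho(e^\tau-1)}{1-\rho^2e^\tau}.\tag{15}$$

By continuity, (15) also holds with $r=r_m$. Put $t=m\ell$, so that $\rho^m=e^{-t}$.

To prove the strict inequality, observe that $\psi$ is convex on $[0,\ell]$, being a product of non-negative increasing convex functions. Since $\psi(0)=0$ and $\psi(\ell)=1$, we have $\psi(\tau)\le\tau/\ell$. Thus $r=r_m$ satisfies

$$1\le r\,\frac{e^T-1-T}T,\qquad T=\frac t{1-r}.\tag{16}$$

The right-hand side increases with $r$, so it is enough to show that (16) fails for $r=e^{-t}$. For this value, $s=rT=T-t=t/(e^t-1)$ lies in $(0,1)$, and

$$r(e^T-1-T)=e^s-s-r\le e-1-r.$$

On the other hand,

$$T+r\ge1+\frac t2+e^{-t}\ge\frac{3+\ln2}2>e-1.$$

Hence (16) fails, and $r_m>\rho^m$.

To prove (12), let $m\ge3$ and put $\xi=\rho^2(e^\tau-1)/(1-\rho^2)$. On $[0,\ell]$ we have $0\le\xi\le1/2$, so

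$$\psi(\tau)=\frac{\rho(e^\tau-1)}{(1-\rho^2)(1-\xi)}\le\frac{\rho(e^\tau-1)}{1-\rho^2}(1+2\xi).$$

Substitute this bound into (15), extend the integral to infinity, and use

$$\int_0^\infty e^{-M\tau}(e^\tau-1)^j\,d\tau=\frac{j!}{M(M-1)\cdots(M-j)},\qquad j=1,2.$$

Since $M\ge m$ and $\rho^{-M}=\rho^{-m}e^{tr/(1-r)}$, we get

$$r_m\ge(m-1)(1-\rho^2)\rho^{m-1}\,e^{-tr_m/(1-r_m)}\Big(1+\frac4{(m-2)(1-\rho^2)}\Big)^{-1}.\tag{17}$$

The quantities $m$, $t$, and $m(1-\rho^2)$ are all at least $m/\sqrt\kappa$, so they tend to infinity. Also $tr_m\le te^{-t/2}\to0$ by (5). Thus (17) gives the lower bound in (12), and (6) gives the upper bound. ■

For $\kappa\ge2$, it follows that $\eta_m\to1$ if and only if $m/\sqrt\kappa\to\infty$. Indeed, $t$ is then comparable with $m/\sqrt\kappa$. If $t\to\infty$, then (12) gives $\ln r_m=-t+O(\ln t)$. Along a subsequence with $t\to0$, (9) gives $\eta_m\to1/2$. Along a subsequence with $t\to t_0\in(0,\infty)$, the limit $r_m\to e^{-t_0}$ is excluded by (16).

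We finally consider the storage. Applied to $A^2x=Ab$, the first- and second-order Richardson methods are of types $(2,1)$ and $(2,2)$. Their factors are $(\kappa^2-1)/(\kappa^2+1)$ and $(\kappa-1)/(\kappa+1)$. The next theorem shows that these orders in $\kappa$ are optimal for fixed $m$, and that a third vector does not improve them.

**Theorem 4.3:** *For each $m\ge2$, there is a constant $C_m$ such that for all $\kappa>1$*

$$1-r_{m,1}\le\frac{C_m}{\kappa^2},\qquad1-r_{m,3}\le\frac{C_m}\kappa.$$

**Proof:** We may assume that $\varepsilon=1/\kappa\le1/2$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $m$.

Let $\chi$ satisfy (a)–(c) with $0<r<1$ and degree at most three in $z$. For $\mu\in[\varepsilon,1]$, write $\chi(z,\kappa\mu)=\prod_{j=1}^3(1-\zeta_jz)$, where $|\zeta_j|\le r$. Define

$$\sum_{i=0}^3a_i(\mu)s^i=(s+1)^3\chi\Big(\frac{s-1}{s+1},\kappa\mu\Big)=a_3(\mu)\prod_{j=1}^3\Big(s+\frac{1+\zeta_j}{1-\zeta_j}\Big).$$

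The $a_i$ are real polynomials of degree at most $m$, and $a_3(\mu)=\chi(1,\kappa\mu)$ is divisible by $\mu^2$. The numbers $(1+\zeta_j)/(1-\zeta_j)$ have positive real parts and moduli at most $Z=(1+r)/(1-r)$. Hence, on $[\varepsilon,1]$,

$$a_i>0,\qquad\sum_ia_i=8,\qquad a_{3-i}\le3Z^ia_3,\qquad a_0a_3\le a_1a_2.\tag{18}$$

The last inequality is the Routh–Hurwitz condition for a cubic.

For a polynomial $a(\mu)=\sum_{j\le m}a^{(j)}\mu^j$ and $h>0$, put $[a]_h=\sum_j|a^{(j)}|h^j$. By scaling and the equivalence of norms,

$$[a]_h\asymp\max_{h\le\mu\le2h}|a(\mu)|.$$

Taking $h=1/2$ shows that all coefficients of the $a_i$ are $\lesssim1$ in modulus. In particular, $\gamma=[a_3]_\varepsilon/\varepsilon^2$ satisfies $0<\gamma\lesssim1$.

If $\chi$ has degree one in $z$, then $1-r\le a_3(\varepsilon)\lesssim\varepsilon^2$. This is the first claim.

For the second claim, put $\theta=Z\varepsilon$. Applying (18) on $[\varepsilon,2\varepsilon]$ gives

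$$[a_2]_\varepsilon\lesssim\theta\gamma\varepsilon,\qquad[a_1]_\varepsilon\lesssim\theta^2\gamma,\qquad1\lesssim\theta^3\gamma/\varepsilon.$$

Suppose that $\theta$ is below a sufficiently small constant depending on $m$. The number $h=\theta\gamma$ satisfies $\varepsilon/\theta^2\lesssim h\lesssim\theta$, so $\varepsilon\le h\le1/2$. On $[h,2h]$, we then have

$$a_3\lesssim h^2,\qquad a_2\lesssim\frac h\varepsilon[a_2]_\varepsilon+h^2\lesssim h^2,\qquad a_1\lesssim[a_1]_\varepsilon+h\lesssim h.$$

Consequently $a_0\ge1$ on this interval, and (18) improves the first estimate to $a_3\lesssim h^3$. But $\mu^2$ divides $a_3$ and $h\ge\varepsilon$, so $[a_3]_h\ge\gamma h^2$. Therefore $\gamma\lesssim h=\theta\gamma$, which is impossible for small $\theta$. Thus $Z\gtrsim\kappa$, and $1-r=2/(Z+1)\lesssim1/\kappa$. ■

## 5. Numerical illustration

The first benchmark of [6] has $\kappa=800$. Table 2 lists, for this $\kappa$, the worst-case asymptotic number of products per decimal digit, $m\ln10/\ln(1/r)$. The entries are evaluations of the above formulas, not measurements.

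**Table 2.** Products per decimal digit for $\kappa=800$.

| Method | Products |
|---|---|
| cgSLS (not stationary), from the factor $\rho$ | about 32.5 |
| First-order Richardson for $A^2x=Ab$ | $1.47\times10^6$ |
| Second-order Richardson for $A^2x=Ab$ | 1842 |
| stSLS | 65.1 |
| Any convergent stationary method with $m\le10$, by (8) | at least 64.4 |
| Any convergent stationary method with $m\le28$, by (8) | at least 59.4 |
| Optimum for $m=500$, by (6) and (17) | between 36.9 and 37.1 |

For $m=500$, the optimal factor per step is already about $3\times10^{-14}$, and the cost still exceeds that of cgSLS by more than 13%.

## 6. Comments and conclusions

For the class (2), we have shown that no linear stationary method attains the rate of cgSLS. The best method with two products per step is exactly twice as slow, and steps with $o(\sqrt\kappa)$ products do not change this factor asymptotically. The exact value of $r_m$ for $m\ge3$ remains open, and we have not studied rounding errors.

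The lower bounds depend essentially on stationarity. Let $u^k$ be the second-order Richardson iterates for $Ax=b$ started from zero. A suitable weight $\omega_k=O(k)$ removes the kernel component from $u^k-\omega_k(u^{k+1}-u^k)$ and gives the factor $\rho$ with one product per step. Corrections of this kind are classical [7, 14]. Theorems 4.1 and 4.2 show that the growing weight cannot be replaced, without loss of speed, by any finite number of additional vectors or by periodic coefficients.

The argument also applies to shifted systems. Suppose that a method of the form (3), with several outputs, computes $(A+\sigma_jI)^{-1}b$ for distinct $\sigma_1,\dots,\sigma_d\ge0$ with factor $r<1$ whenever $\sigma(A)\subseteq[1,\kappa]$. Relation (4) for the sum of the outputs shows that the non-zero polynomial $\chi(1,\cdot)$ vanishes at every $-\sigma_j$. Hence $m\ge d$, and the proof of (11) gives

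$$m\,\frac{1+r}{1-r}\ge\sum_{j=1}^d\sqrt{\frac{\kappa+\sigma_j}{1+\sigma_j}}.$$

A Krylov method solves all these systems with the products needed for the hardest one, whereas the lower bound for a stationary method is the sum of the individual bounds. Problem (1) is the confluent case of two shifts at zero.
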